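# RKHS Representation and Finite Forcibility of Permutation Graph Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A graphon is finitely forcible when finitely many subgraph densities determine it. Glebov, Grzesik, Klimošová and Král' asked whether the limit of the inversion graphs of uniformly random permutations has this property and, more generally, whether the graphon of every step permuton does. We answer both questions affirmatively, with uniqueness among all bounded symmetric functions. The proof uses the reproducing kernel Hilbert space (RKHS) whose kernel is the box product of the signed graphon with itself. Finitely many sections of this kernel, after a sign change and a common correction, map the latent square onto pieces of distinct affine planes. Polynomial weights then separate the pieces, and a second box product determines the order and the measure on each of them. As a consequence, we obtain a finitely forcible graphon whose space of typical points is homeomorphic to $[0,1]^2$, as asked by Lovász and Szegedy.

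## I. Introduction

Graphons are the limit objects of large dense networks, and they admit two complementary descriptions. In signal processing, a graphon is the symbol of an integral operator that diffuses signals. In combinatorics, it is the list of the densities of all finite graphs [3]. Recent work of Parada-Mayorga, Ribeiro and Bazerque [1] develops the first description from the classical fact that the range of an integral operator is an RKHS [2]. Its kernel is a box product of symbols, so diffusions can be studied point by point through kernel sections.

This paper applies that idea to an *inverse* question about the second description: when do finitely many densities identify the graphon? Constant graphons [4] and step graphons [5] are finitely forcible, and Lovász and Szegedy [6] found further examples. Every graphon occurs as a part of a finitely forcible one [7], even as a part of measure close to one [8], and Zhang [9] recently constructed real-analytic examples. These constructions do not decide whether a given network model is itself finitely forcible.

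Permutation graphs are a basic test case. The inversion graph of a uniformly random permutation converges to the graphon $W_\lambda$ that joins two uniform points of $[0,1]^2$ when their coordinates are oppositely ordered. Král' and Pikhurko [10] showed that the uniform permuton $\lambda$ is determined by finitely many *pattern* densities. Glebov, Grzesik, Klimošová and Král' [11] extended this to a class containing all step permutons. They also showed that forcibility of a permuton need not pass to its graphon. In their concluding section, they asked whether $W_\lambda$ is finitely forcible, and then asked the same for all step permutons, denoted there by $\mu_M$.

To our knowledge, both problems have remained open. It follows from [12] that four-vertex graph densities identify $W_\lambda$ *among limits of permutation graphs*. A competing graphon, however, comes with no coordinates, and permutation graphs have infinitely many minimal forbidden induced subgraphs.

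The box product supplies the missing coordinates. For $U=1-2W$, the reproducing kernel
$$K(x,y)=(U\square U)(x,y)=\int U(x,z)U(z,y)\,d\mu(z)$$
is a signed count of paths of length two. Polynomial relations among its sections are therefore visible to subgraph densities. Our contributions are the following.

**(C1)** *Coordinates from kernel sections:* For every step permuton, finitely many corrected sections of $K$ are affine on the cells of a grid and send different cells into different planes (Theorem 2).

**(C2)** *Rigidity from box products:* Any competitor with enough correct densities contains centers that reproduce these relations exactly (Theorems 1 and 3). A box product of the form $\min(\cdot,\cdot)$ then determines each coordinate order (Theorem 4).

**(C3)** *Finite forcibility:* The graphon of every step permuton, including $W_\lambda$, is finitely forcible (Theorem 5). This settles both problems of [11].

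**(C4)** *A square of typical points:* One of these graphons has a space of typical points homeomorphic to $[0,1]^2$ (Corollary 2). This answers Question 11 of [6].

Several devices come from earlier work. Transferring rooted identities by squaring them, and extending them to typical points, are taken from [6]. Forcing nested neighborhoods by a forbidden alternating four-cycle appears in [6], [13], and selecting parts by polynomials appears in [5], [14]. Reading a joint distribution function at the coordinates of two independent points is a standard device in independence testing and is used in [10], [11].

**Organization.** Section II introduces inversion graphons and derives coordinates from their RKHS. Section III shows how algebraic identities pass to a competitor. Section IV states the forcing results, and Section V discusses their scope. The proofs are in the Appendix.

## II. Inversion Graphons with Integral Operators in RKHS

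A *symbol* is a bounded symmetric measurable function $V:\Omega^2\to\mathbb R$ on an atomless standard probability space $(\Omega,\nu)$. It is a *graphon* if its values lie in $[0,1]$. The density of a finite simple graph $\Gamma$ is
$$t(\Gamma,V)=\int\prod_{ij\in E(\Gamma)}V(x_i,x_j)\prod_i d\nu(x_i).$$
Every such space is isomorphic to $[0,1]$ modulo null sets, so the choice of $\Omega$ is immaterial.

**Definition 1.** Two symbols *agree to order $N$* if they give the same density to every simple graph with at most $N$ vertices. A graphon $W$ is *finitely forcible* if, for some $N$, every symbol that agrees with $W$ to order $N$ agrees with it to all orders.

This is the stronger of the two notions in [6]. The weaker one, used in [11], admits only graphons as competitors.

### A. Step Permutons and Their Reproducing Kernels

A *permuton* is a probability measure $\mu$ on $[0,1]^2$ with uniform marginals. Its *inversion graphon*, defined on $([0,1]^2,\mu)$, is
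$$W_\mu(x,y)=\mathbf 1\big[(x_1-y_1)(x_2-y_2)<0\big].$$

**Definition 2.** A permuton is a *step permuton* if the square can be cut into finitely many vertical strips (*columns*) and horizontal strips (*rows*) so that $\mu$ has a density $\rho$ that is constant on each resulting *block*. A block is *active* if $\rho>0$ on it.

Every row and every column contains an active block. We merge adjacent columns on which $\rho(x_1,\cdot)$ is the same function, and we do likewise for rows.

Fix a step permuton $\mu$ and write $W=W_\mu$. Almost everywhere,
$$U(x,y):=1-2W(x,y)=\operatorname{sgn}(x_1-y_1)\operatorname{sgn}(x_2-y_2).$$
Let $\boldsymbol T_Uf(x)=\int U(x,y)f(y)\,d\mu(y)$. The range of $\boldsymbol T_U$ is an RKHS $\mathcal H$ with kernel $K=U\square U$ and sections $k_y=K(\cdot,y)$ [1], [2]. We also use the first two diffusions of the constant signal,
$$g=\boldsymbol T_U1,\qquad h=\boldsymbol T_U^2 1 .$$

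Let $F(x)=\mu([0,x_1]\times[0,x_2])$, and let $[x,y]$ be the rectangle with opposite corners $x$ and $y$. Adding the four quadrants at $x$ with their signs gives
$$g(x)=1-2x_1-2x_2+4F(x).\tag{1}$$
The product $U(x,z)U(z,y)$ equals $-1$ when $z$ lies in exactly one of the vertical and horizontal strips between $x$ and $y$, and it equals $1$ otherwise. Hence
$$K(x,y)=1-2|x_1-y_1|-2|x_2-y_2|+4\mu([x,y]).\tag{2}$$

The two diffusions already serve as local coordinates at almost every point.

**Theorem 1.** *On each active block, $g$ and $h$ are polynomials, and the Jacobian determinant of $(g,h)$ is not identically zero.*

*Proof.* See Appendix A.

**Example 1.** For the uniform permuton,
$$K(x,y)=(1-2|x_1-y_1|)(1-2|x_2-y_2|),$$
$g=(2x_1-1)(2x_2-1)$, and $h=4x_1(1-x_1)x_2(1-x_2)$. The Jacobian vanishes exactly on the two diagonals. Reflection in either diagonal preserves $W_\lambda$, so global coordinates require us to break the symmetry.

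### B. Coordinates from Finitely Many Kernel Sections

We break the symmetry by fixing the centers of finitely many kernel sections. Let $s$ be $19$ times the number of active blocks.

**Definition 3.** A tuple $u=(u^1,\dots,u^s)$ of points, called *anchors*, is *admissible* if each active block has $19$ anchors in its interior, no two anchors lie on a common horizontal or vertical line, and no three are collinear. The horizontal and vertical lines through the anchors cut the active blocks into open rectangles, called *cells*.

Admissible tuples form a nonempty open set. For cells $I\times J$ and $I'\times J'$, the intervals $I,I'$ are equal or disjoint, and so are $J,J'$. Every cell shares $I$ with some other cell and shares $J$ with some other cell.

Define $L=(L_1,\dots,L_s)$ by
$$L_j(x)=\tfrac14\big(U(x,u^j)\,k_{u^j}(x)-g(x)\big).\tag{3}$$

**Theorem 2.** *Let $u$ be admissible. On each cell $b$, the map $L$ coincides with an injective affine map $A_b:\mathbb R^2\to\mathbb R^s$. The planes $P_b=A_b(\mathbb R^2)$ are pairwise distinct.*

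*Proof.* See Appendix B.

On each cell, both latent coordinates are thus finite expansions in kernel sections, up to a constant and a multiple of $g$. Since the planes are distinct, a polynomial in $L$ can vanish on all cells but one. Adjacency to the anchors cannot achieve this. In $W_\lambda$, for instance, the corner cells at $(0,0)$ and $(1,1)$ are both nonadjacent to every anchor.

## III. Algebraic Identities with Box Products

### A. Transferring Identities to a Competitor

Let $V$ be a $\{0,1\}$-valued symbol and let $a\in\Omega^s$. An *expression* is a formula built from real constants and values $V(p,q)$, where $p$ and $q$ are different anchors or variables. The allowed operations are sums, products and integration of variables. For example, (3) is an expression with one free variable, once $U$ is read as $1-2V$ and $u$ as $a$.

After multiplying out, an expression is a linear combination of integrals of products of values of $V$. Its *size* is the largest number of variables, free or integrated, in one term.

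**Definition 4.** The *$m$-profile* $\tau_m^V(a)$ is the vector, indexed by the graphs $\Gamma$ on $\{1,\dots,s+m\}$, of the probabilities that $a^1,\dots,a^s,x^1,\dots,x^m$ induce $\Gamma$. Here the $x^i$ are independent with law $\nu$.

Suppose that $E$ has size at most $m/2$. Since $V^2=V$, the integral of $E^2$ over its free variables is a linear function of the $m$-profile, with coefficients depending only on $E$. Therefore, if $\tau_m^V(a)=\tau_m^W(u)$, then
$$E=0\text{ a.e. for }(W,u)\quad\Longrightarrow\quad E=0\text{ a.e. for }(V,a).\tag{4}$$
The next result shows that unrooted densities guarantee such an exact match of profiles.

**Theorem 3.** *For every $m\ge2$ there is an $N$ with the following property. Every symbol $V$ that agrees with $W$ to order $N$ is $\{0,1\}$-valued after a change on a null set, and there are $a\in\Omega^s$ and an admissible $u$ such that $\tau_m^V(a)=\tau_m^W(u)$.*

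*Proof.* See Appendix C.

The tuple $u$ depends on $V$. This causes no circularity, because (4) restricts only the size of an expression. Its coefficients may be chosen after $u$ is known.

### B. Recovering an Order from a Box Product

Between two cells with the same horizontal interval, adjacency only compares first coordinates. The following theorem recognizes such a comparison from finitely many identities, even when the measures carry polynomial weights.

**Theorem 4.** *Let $(X,\alpha)$ and $(Y,\beta)$ be standard finite measure spaces. Let $R:X\times Y\to\{0,1\}$, $\xi:X\to\mathbb R$ and $\eta:Y\to\mathbb R$ be bounded and measurable. Let $\ell<r$, and let $w,\tilde w$ be nonzero polynomials that are nonnegative on $\mathbb R$. Suppose that, almost everywhere and for $j=0,1,2$,*
$$R(x,y)R(x',y')\big(1-R(x,y')\big)\big(1-R(x',y)\big)=0,\tag{5}$$
$$\int R(x,y)\eta(y)^j\,d\beta(y)=\int_\ell^{\xi(x)}t^jw(t)\,dt,\qquad \int\eta^j\,d\beta=\int_\ell^r t^jw(t)\,dt,\tag{6}$$
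$$\int\big(1-R(x,y)\big)\,d\alpha(x)=\int_\ell^{\eta(y)}\tilde w(t)\,dt.\tag{7}$$
*Then $\eta$ pushes $\beta$ forward to $w(t)\,dt$ on $[\ell,r]$, and $R(x,y)=\mathbf 1[\eta(y)<\xi(x)]$ almost everywhere.*

*Proof.* See Appendix D.

Condition (5) says that the reproducing kernel $R\square R^*$ is the minimum of the degrees of its two arguments. Conditions (6) and (7) rule out gaps in the set of degrees, and hence exclude staircase approximations of the order.

## IV. RKHS Representation and Forcing of Inversion Graphons

### A. Finite Forcibility

Combining the coordinates of Section II with the results of Section III gives the main theorem.

**Theorem 5.** *For every step permuton $\mu$ there is an $N$ with the following property. If a symbol $V$ on $(\Omega,\nu)$ agrees with $W_\mu$ to order $N$, then there is a measure-preserving map $\pi:(\Omega,\nu)\to([0,1]^2,\mu)$ such that*
$$V(x,y)=W_\mu\big(\pi(x),\pi(y)\big)\quad\text{almost everywhere}.$$
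*In particular, $W_\mu$ is finitely forcible.*

*Proof.* See Appendix E.

The theorem allows empty blocks and disconnected graphons. Its proof ignores the points of $\Omega$ at which the polynomial weights vanish, and shows that the remaining points already carry mass one. Points with nearly identical neighborhoods, such as those near opposite corners, therefore need no separate treatment.

For $\mu=\lambda$ we obtain an analogue of the quasirandomness theorem of [4] for random permutation graphs.

**Corollary 1.** *There is an $N$ such that every sequence of graphs whose densities of graphs with at most $N$ vertices converge to those of $W_\lambda$ converges to $W_\lambda$.*

*Proof.* Every subsequence has a further subsequence converging to a graphon [3]. By Theorem 5, that graphon has all the densities of $W_\lambda$. ∎

### B. The Space of Typical Points

The *space of typical points* $T(W)$ is the support, in $L_1$, of the distribution of $W(x,\cdot)$ [6, Definition 2.5]. For inversion graphons its topology is that of the kernel sections, since
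$$\|W(x,\cdot)-W(y,\cdot)\|_1=\tfrac12\big(1-K(x,y)\big)=\tfrac14\|k_x-k_y\|_{\mathcal H}^2.\tag{8}$$
Question 11 of [6] asks for a finitely forcible graphon with $T(W)$ homeomorphic to $[0,1]^2$. The graphon $W_\lambda$ narrowly misses, because opposite corners of the square have the same kernel section. Removing the corners repairs this.

**Corollary 2.** *Cut both axes at $1/5$ and $4/5$, and let $\mu$ spread mass $1/5$ uniformly over each of the five non-corner blocks. Then $W_\mu$ is finitely forcible, and $T(W_\mu)$ is homeomorphic to $[0,1]^2$.*

*Proof.* See Appendix F.

## V. Discussion and Conclusions

We have shown that the inversion graphon of every step permuton is finitely forcible. The box product enters twice. Sections of $U\square U$ recover the latent coordinates, which the inversion graph does not display. The kernels $R\square R^*$ then identify the two orders and the distribution of each coordinate.

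The result cannot extend to all finitely forcible permutons, by the counterexamples in [11]. Our proof does not cover permutons with mass on line segments. It also gives no explicit value of $N$, and the value it produces may depend on the block sizes and masses. It would be interesting to find the smallest $N$ for $W_\lambda$, and to bound $N$ in terms of the number of blocks alone.

---

# Supplementary Material

## Appendix: Proofs

### A. Proof of Theorem 1

The operator $\boldsymbol T_U$ preserves the class of functions that are polynomial on each block, so $g$ and $h$ belong to this class. For $f$ in the class and $x$ inside a column,
$$\partial_1\boldsymbol T_Uf(x)=2\int_0^1\operatorname{sgn}(x_2-t)\,f(x_1,t)\,\rho(x_1,t)\,dt .$$
Fix an active block and put $\gamma(t)=2\int_0^t\rho(x_1,t')\,dt'-1$. This function is the same for all $x_1$ in the column of the block, and it increases from $-1$ to $1$.

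Taking $f=1$ gives $\partial_1g=2\gamma(x_2)$ throughout the column. Taking $f=g$ and differentiating once more gives
$$\partial_1^2h(x)=2\int_0^1\operatorname{sgn}(x_2-t)\,\gamma(t)\,d\gamma(t)=2\big(\gamma(x_2)^2-1\big).$$

Suppose that the Jacobian vanishes on the block. The function $\gamma$ is strictly increasing there, so we can work near an interior point with $\gamma(x_2)\ne0$. Near this point $(g,x_2)$ are smooth coordinates, and the vanishing Jacobian gives $h=\Psi(g)$ for a smooth function $\Psi$. Since $\partial_1^2g=0$,
$$\Psi''(g(x))=\frac{\gamma(x_2)^2-1}{2\gamma(x_2)^2}.$$
Differentiating in $x_1$ gives $\Psi'''=0$. The right side is then locally constant in $x_2$, which contradicts the strict monotonicity of $\gamma$. ∎

### B. Proof of Theorem 2

Fix an anchor $z=u^j$ and put $\sigma_i=\operatorname{sgn}(x_i-z_i)$. By (2),
$$U(x,z)K(x,z)=\sigma_1\sigma_2-2\sigma_2(x_1-z_1)-2\sigma_1(x_2-z_2)+4\big(F(x)+F(z)-F(x_1,z_2)-F(z_1,x_2)\big).$$
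Subtracting (1) cancels $F(x)$. Thus, on a cell $b$,
$$L_j(x)=x_1\mathbf 1[x_2<z_2]+x_2\mathbf 1[x_1<z_1]-F(x_1,z_2)-F(z_1,x_2)+\text{const}.$$

Choose a point $x\in b$ and define
$$G_b(t)=\int_0^t\rho(x_1,t')\,dt',\qquad \tilde G_b(t)=\int_0^t\rho(t',x_2)\,dt'.$$
On the column of $b$, the function $F(\cdot,t)$ is affine with slope $G_b(t)$. On the row of $b$, the function $F(t,\cdot)$ is affine with slope $\tilde G_b(t)$. Hence $L$ is affine on $b$. Its two partial derivatives are the vectors of values, at the anchors, of
$$p_b(z)=\mathbf 1[x_2<z_2]-G_b(z_2),\qquad q_b(z)=\mathbf 1[x_1<z_1]-\tilde G_b(z_1).$$

Let $b,b'$ be cells with chosen points $x,x'$, and let $f$ be a linear combination of $p_b,q_b,p_{b'},q_{b'}$. The horizontal and vertical lines through $x$ and $x'$ cut an active block into at most nine rectangles. On each of them $f$ is affine, with a gradient that depends only on the block. One of the rectangles contains three of the block's $19$ anchors, and these are not collinear. Consequently,

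$(*)$ if $f$ vanishes at all anchors, then its gradient vanishes on every active block.

On the block containing $b$, the gradient of $c_1p_b+c_2q_b$ is $-\rho(x)(c_2,c_1)$. By $(*)$, the two partial derivatives of $L$ are linearly independent, so $A_b$ is injective.

Now suppose that $P_b=P_{b'}$. Then $p_{b'}-c_1p_b-c_2q_b$ vanishes at all anchors for some $c_1,c_2$, and $(*)$ applies. The $z_1$-derivative on the block of $b$ gives $c_2=0$. Every row contains an active block, so the $z_2$-derivatives give $G_{b'}'=c_1G_b'$ almost everywhere. Both functions run from $0$ to $1$, so $c_1=1$ and $G_{b'}=G_b$. It follows that
$$\mathbf 1[x_2<u^j_2]=\mathbf 1[x_2'<u^j_2]\quad\text{for all }j.$$
Symmetrically, $\tilde G_{b'}=\tilde G_b$, and no $u^j_1$ lies between $x_1$ and $x_1'$.

Every column contains an anchor, so $x$ and $x'$ lie in equal or adjacent columns. Adjacent columns with $G_b=G_{b'}$ have been merged, so the columns are equal. The rows are equal for the same reason. No line through an anchor separates $x$ from $x'$ horizontally or vertically, and hence $b=b'$. ∎

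### C. Proof of Theorem 3

*Step 1: $V$ takes the values $0$ and $1$.* We use the following case of [6, Lemma 3.4]. Let $f$ be a polynomial in the values $V(x_i,x_j)$, $i<j$, of degree at most one in each. Then there is a finite linear combination of simple graph densities that vanishes on a symbol $V$ if and only if $f=0$ almost everywhere.

Take variables $x^1,\dots,x^6$ and $y^S$, $S\subseteq\{1,\dots,6\}$, and let
$$f=\prod_S\ \prod_{i\in S}V(x^i,y^S)\prod_{i\notin S}\big(1-V(x^i,y^S)\big).$$
The lines through six points cut the square into at most $49<2^6$ rectangles, on each of which adjacency to these points is constant. So $f=0$ almost everywhere for $W$, and hence for $V$ if $N$ is large.

Let $\varepsilon$ be the measure of $\{V\notin\{0,1\}\}$. By two applications of Jensen's inequality, all $384$ pairs $(x^i,y^S)$ lie in this set with probability at least $\varepsilon^{384}$. On that event $f\neq0$. Hence $\varepsilon=0$, and we modify $V$ on a null set so that it is $\{0,1\}$-valued.

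*Step 2: the profiles of $W$.* Write $\tau=\tau_m^W$, with values in a cube $[0,1]^D$. Classify $s$-tuples by the active blocks containing their points and by the orders of their first and second coordinates. Up to a null set, this gives finitely many open polytopes, which we call chambers.

On each chamber $\tau$ is polynomial. Indeed, the probability of an assignment of the $m$ random points to cells is a product of cell masses. Given the assignment, the distribution of the two coordinate orders does not depend on the tuple within the chamber.

Let $Z\subset\mathbb R^D$ be the smallest real algebraic set containing the images of all chambers. We use two standard facts [15, Sections 2.8 and 3.3]:

- A semialgebraic set has the same dimension as its Zariski closure.
- A real algebraic set of dimension $d$ is a smooth $d$-dimensional submanifold near each of its points outside an algebraic subset of smaller dimension.

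The first fact gives $\dim Z\le2s$. Since $m\ge2$, the numbers $g(u^j)$ and $h(u^j)$ are linear functions of $\tau(u)$. By Theorem 1, $\tau$ is therefore an immersion on a dense open subset of each chamber, and $\dim Z=2s$.

An immersion cannot map an open set into an algebraic set of smaller dimension. So there is an admissible $u_*$ at which $\tau$ is an immersion and such that $Z$ is a $2s$-dimensional submanifold near $\tau(u_*)$. By the inverse function theorem, there is an open ball $O$ around $\tau(u_*)$ with
$$Z\cap O\subseteq\{\tau(u):u\text{ admissible}\}.\tag{9}$$

*Step 3: the profiles of $V$.* Choose a polynomial $\Phi\ge0$ with zero set $Z$. Then $\int\Phi(\tau)\,d\mu^s=0$.

The event $\tau(u)\in O$ has positive probability. Take a continuous function that is positive on $O$ and zero elsewhere, subtract a small constant, and approximate it uniformly on $[0,1]^D$. This gives a polynomial $\Theta$ with
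$$\Theta\le0\text{ on }[0,1]^D\setminus O,\qquad\int\Theta(\tau)\,d\mu^s>0.$$

For $\{0,1\}$-valued symbols, the integral of a fixed polynomial of the profile is a fixed finite linear combination of simple graph densities. For large $N$ we therefore have
$$\int\Phi(\tau_m^V)\,d\nu^s=0,\qquad\int\Theta(\tau_m^V)\,d\nu^s>0 .$$
Thus $\tau_m^V(a)$ lies in $Z$ almost surely and in $O$ with positive probability. The inclusion (9) completes the proof. ∎

### D. Proof of Theorem 4

Put $Q(t)=\int_\ell^tw$, which is strictly increasing on $\mathbb R$, and let $S(x)=\{y:R(x,y)=1\}$. By (6), $\beta(S(x))=Q(\xi(x))$ and $\beta(Y)=Q(r)$. Hence $\xi\in[\ell,r]$ almost everywhere.

Integrating (5) over $y$ and $y'$ shows that, for almost all $x,x'$, one of $S(x),S(x')$ contains the other up to a null set. Therefore
$$(R\square R^*)(x,x')=\beta\big(S(x)\cap S(x')\big)=\min\{Q(\xi(x)),Q(\xi(x'))\}.\tag{10}$$

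Let $\Sigma$ be the support of the image of $\alpha$ under $x\mapsto(\xi(x),\mathbf 1_{S(x)})$ in the separable space $\mathbb R\times L_2(\beta)$. Almost every $x$ maps into $\Sigma$. Being an indicator function, the first identity in (6), and (10) are closed conditions. They therefore hold for all elements and all pairs of elements of $\Sigma$. In particular,
$$\|\mathbf 1_S-\mathbf 1_{S'}\|_2^2=|Q(t)-Q(t')|\qquad\text{for }(t,\mathbf 1_S),(t',\mathbf 1_{S'})\in\Sigma.$$

So $\Sigma$ is the graph of a family $(S_t)_{t\in C}$, increasing up to null sets and indexed by a closed set $C\subseteq[\ell,r]$. Add $\ell$ and $r$ to $C$, with $S_\ell=\emptyset$ and $S_r=Y$. For $t<t'$ in $C$ and every polynomial $f$ of degree at most two, (6) gives
$$\int_{S_{t'}\setminus S_t}f(\eta)\,d\beta=\int_t^{t'}f\,w .\tag{11}$$

Suppose that $(t,t')$ is a component of $[\ell,r]\setminus C$. For almost every $(x,y)$ with $y\in S_{t'}\setminus S_t$, we have $R(x,y)=\mathbf 1[\xi(x)\ge t']$, which does not depend on $y$. The right side of (7) is strictly increasing in $\eta(y)$. Hence $\eta$ equals a constant $c$ almost everywhere on $S_{t'}\setminus S_t$. For $f(v)=(v-c)^2$, the left side of (11) is zero and the right side is positive. This contradiction proves $C=[\ell,r]$.

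Take a partition $\ell=t_0<\dots<t_n=r$ of mesh $\delta$, and let $\eta_\delta=t_i$ on $S_{t_{i+1}}\setminus S_{t_i}$. Applying (11) with $f(v)=(v-t_i)^2$ and summing gives
$$\|\eta-\eta_\delta\|_2^2\le\delta^2Q(r).$$
As $\delta\to0$, the distribution of $\eta_\delta$ tends to $w(t)\,dt$ on $[\ell,r]$. This is therefore the distribution of $\eta$.

Using partitions that contain a given point $t$, we also get $\eta\le t$ on $S_t$ and $\eta\ge t$ off $S_t$, almost everywhere. The distribution of $\eta$ has no atoms, so $S_t=\{\eta<t\}$ up to a null set. Taking $t=\xi(x)$ finishes the proof. ∎

### E. Proof of Theorem 5

Suppose that $\mu$ has at most $k$ rows and at most $k$ columns. Every admissible tuple has at most $n=(k+s)^2$ cells. Take $m=16n$ and the corresponding $N$ from Theorem 3. Let $V$ agree with $W$ to order $N$, and let $a$ and $u$ be given by that theorem. Cells refer to this $u$, and all identities below hold almost everywhere.

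*Step 1: weights and coordinates.* By Theorem 2, for cells $b\ne b'$ there is an affine function $\varphi_{bb'}$ on $\mathbb R^s$ that vanishes on $P_{b'}$ but not identically on $P_b$. Let $B_b$ be an affine left inverse of $A_b$. Define the expressions
$$\omega_b(x)=\prod_{b'\ne b}\varphi_{bb'}(L(x))^2,\qquad\pi^b(x)=B_b(L(x)),$$
and the polynomial
$$\theta_b(z)=\prod_{b'\ne b}\varphi_{bb'}(A_b(z))^2 .$$
The polynomial $\theta_b$ is nonzero and nonnegative on $\mathbb R^2$. For $(W,u)$, we have $\omega_b=\theta_b$ and $\pi^b(x)=x$ on $b$, while $\omega_b=0$ on every other cell.

Now evaluate these expressions for $(V,a)$, and set
$$\Omega_b=\{\omega_b>0\},\qquad d\nu_b=\omega_b\,d\nu .$$
We repeatedly use the following transfer rule.

> An identity between expressions that holds for $(W,u)$, with its free variables in specified cells, holds for $(V,a)$ with those variables in the corresponding sets $\Omega_b$.

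To justify it, multiply the identity by the weights of its free variables and apply (4). Each weight has size at most $2n-1$, and every identity used below has size at most $8n=m/2$ after this multiplication.

Transferring $L=A_b(\pi^b)$ shows that $L\in P_b$ on $\Omega_b$. All other weights vanish there, so the sets $\Omega_b$ are disjoint up to null sets. Define $\pi=(\pi_1,\pi_2)$ to be $\pi^b$ on $\Omega_b$. Then
$$\omega_b=\theta_b\circ\pi\quad\text{on }\Omega_b.\tag{12}$$

*Step 2: the two orders.* Let $b=I\times J$ and $b'=I\times J'$ be distinct cells, with $I=(\ell,r)$. Write $\rho_b$ for the density on $b$. Let $R_{bb'}$ be the expression $V$ if $J'$ lies above $J$, and $1-V$ otherwise. For $W$, it equals $\mathbf 1[y_1<x_1]$ when $x\in b$ and $y\in b'$. Put
$$w(t)=\rho_{b'}\int_{J'}\theta_{b'}(t,t')\,dt',\qquad\tilde w(t)=\rho_b\int_J\theta_b(t,t')\,dt' .$$
These are nonzero polynomials that are nonnegative on $\mathbb R$.

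Take $R=R_{bb'}$, $\xi=\pi^b_1$ and $\eta=\pi^{b'}_1$, and let $\alpha$ and $\beta$ be the underlying measure weighted by $\omega_b$ and $\omega_{b'}$. Then (5)–(7) are identities between expressions, and they hold for $(W,u)$ by direct integration. They therefore hold for $(V,a)$ on $(\Omega_b,\nu_b)$ and $(\Omega_{b'},\nu_{b'})$. Theorem 4 gives
$$R_{bb'}(x,y)=\mathbf 1[\pi_1(y)<\pi_1(x)]\quad\text{on }\Omega_b\times\Omega_{b'}.\tag{13}$$
It also shows that the distribution of $\pi_1$ under $\nu_{b'}$ is equivalent to Lebesgue measure on $I$.

The same argument applies to distinct cells $b=I\times J$ and $b''=I''\times J$. With $R_{bb''}$ equal to $V$ if $I''$ lies to the right of $I$, and to $1-V$ otherwise, it gives
$$R_{bb''}(x,z)=\mathbf 1[\pi_2(z)<\pi_2(x)]\quad\text{on }\Omega_b\times\Omega_{b''}.\tag{14}$$
The distribution of $\pi_2$ under $\nu_{b''}$ is equivalent to Lebesgue measure on $J$. Every cell has partners of both kinds, so $\pi$ maps almost all of $\Omega_b$ into $b$, for every $b$.

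*Step 3: the measure.* Fix $b=I\times J$ with partners $b'$ and $b''$ as above. Consider the identity
$$\int\big(1-R_{bb'}(x,y)\big)\big(1-R_{bb''}(x,z)\big)\,d\nu_b(x)=\rho_b\int_{\inf I}^{\pi_1(y)}\!\int_{\inf J}^{\pi_2(z)}\theta_b(t,t')\,dt'\,dt .$$
Its right side is a polynomial in $\pi_1(y)$ and $\pi_2(z)$. The identity holds for $(W,u)$ with $y\in b'$ and $z\in b''$, so it transfers to $y\in\Omega_{b'}$ and $z\in\Omega_{b''}$.

By (13) and (14), the left side is the joint distribution function of $\pi$ under $\nu_b$, evaluated at $(\pi_1(y),\pi_2(z))$. Since $y$ and $z$ vary independently, this point has a distribution equivalent to Lebesgue measure on $b$. Hence $\pi$ pushes $\nu_b$ forward to $\theta_b\,\mu|_b$.

By (12), we may divide by $\theta_b$, whose zero set is Lebesgue null. Thus $\pi$ pushes $\nu|_{\Omega_b}$ forward to $\mu|_b$. Summing over the cells,
$$\sum_b\nu(\Omega_b)=\sum_b\mu(b)=1 .$$
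So $\pi$ is defined almost everywhere on $\Omega$ and is measure preserving.

*Step 4: adjacency.* We check that $V(x,x')=W(\pi(x),\pi(x'))$ for each pair of cells.

If the two cells share neither interval, then $W$ is constant on their product, and this identity transfers. If they share exactly one interval, then (13) or (14) gives the claim.

It remains to consider $x,x'\in\Omega_b$. Take $y\in\Omega_{b'}$ and $z\in\Omega_{b''}$, and put
$$\Delta_1=R_{bb'}(x,y)-R_{bb'}(x',y),\qquad\Delta_2=R_{bb''}(x,z)-R_{bb''}(x',z).$$
For $(W,u)$, each $\Delta_i$ is either $0$ or $\operatorname{sgn}(x_i-x_i')$. Hence the identity
$$\big(1-2V(x,x')\big)\Delta_1^2\Delta_2^2=\Delta_1\Delta_2\tag{15}$$
holds there, and it transfers to $(V,a)$.

For almost every $(x,x')$, the points $\pi(x)$ and $\pi(x')$ differ in both coordinates. By Step 3, a set of pairs $(y,z)$ of positive measure has $\pi_1(y)$ between their first coordinates and $\pi_2(z)$ between their second coordinates. For these pairs, (13)–(15) give
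$$1-2V(x,x')=\operatorname{sgn}\big(\pi_1(x)-\pi_1(x')\big)\operatorname{sgn}\big(\pi_2(x)-\pi_2(x')\big).$$
This proves $V=W(\pi(\cdot),\pi(\cdot))$ almost everywhere. Since $\pi$ is measure preserving, $t(\Gamma,V)=t(\Gamma,W)$ for every graph $\Gamma$. ∎

### F. Proof of Corollary 2

The three columns have masses $1/5,3/5,1/5$, equal to their widths, and the same holds for the rows. So $\mu$ is a step permuton, and Theorem 5 applies.

The support $S$ of $\mu$ is a closed cross, which is homeomorphic to $[0,1]^2$. By (2) and (8), the map $x\mapsto W_\mu(x,\cdot)$ is continuous from $S$ to $L_1(\mu)$. Since $S$ is compact, its image is exactly $T(W_\mu)$. It suffices to prove that the map is injective.

Suppose that $x\neq y$ in $S$ have the same image. Let $I$ and $J$ be the closed intervals between their first and second coordinates. Then $K(x,y)=1$, which means
$$\mu(I\times J^c)=\mu(I^c\times J)=0 .$$
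By symmetry, assume that $I$ has positive length. The cross contains $[0,1]\times[1/5,4/5]$, so the first equality gives $J\supseteq[1/5,4/5]$. The second equality then gives $I=[0,1]$, and the first now gives $J=[0,1]$. Thus $x$ and $y$ are opposite corners of the square. These do not belong to $S$, a contradiction. ∎
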